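# Counting Meta-stable Clusters in Causal Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

At large inverse temperature $\beta$, tokens driven by causal self-attention gather in long-lived clusters. Karagodin, Polyanskiy and Rigollet conjectured that the number of these clusters is of order $\beta^{(d_1-1)/2}$, where $d_1$ is an effective dimension set by the value matrix. We prove that the clusters form, that they merge two at a time, and that at depth $t$ their number is of order $(\beta/\log t)^{(d_1-1)/2}$, provided there are that many tokens. Here $d_1$ is the multiplicity of the top eigenvalue of the value matrix, which need not be symmetric. For the exact dynamics we treat up to $\beta^{(d_1-1)/2-\theta}$ random tokens, for any $\theta>0$. Longer contexts, up to exponential length, are treated after a polynomially small random perturbation of some early layers. With this perturbation, every input is fully clustered at polynomial depth. The proof uses volume expansion in place of the missing gradient-flow structure.

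## 1 Introduction

A deep Transformer can be read as a flow of particles on a sphere, with one particle for each token and with depth in the role of time [21, 14]. In the basic models of this kind all particles eventually meet. Long before that, simulations show a number of tight groups that hardly move. These *meta-stable clusters* are what the model retains of its input at finite depth, so one would like to know when they appear and how many there are.

Karagodin, Polyanskiy and Rigollet [18] took up these questions for causal attention, in which a token sees only its predecessors. They observed that a token starting far from all its predecessors, a *strong Rényi center*, is almost immobile, and they proved this on the circle. For the value matrix $V=I_d$, counting such tokens suggests $\beta^{(d-1)/2}$ clusters. For general $V$ they conjectured [18, Section 5] that tokens first approach a principal subspace of some dimension $d_1$, and that the count becomes $\beta^{(d_1-1)/2}$.

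They also identified the obstacle to a proof [18, Section 6]. Their convergence theorem freezes the centers and gives no rate, so it does not show that the other tokens aggregate before the centers move. This is the hard part of the problem. A token can linger on a saddle between two clusters, and a collision of several clusters could scatter their members again. No energy is available to limit how often this happens.

**Our contributions.** Let $d_1\ge2$ be the multiplicity of the top eigenvalue of $V$, and put $m=d_1-1$. We prove the following in the two regimes of Table 1.

- After a depth $T_0$, all tokens lie in tight, well-separated clusters next to the top eigenspace. Up to depth $e^{c\beta}$, the clusters are nearly static except during short binary mergers (Theorems 4.1 and 4.2).
- For i.i.d. inputs, the number of clusters at depth $t$ satisfies (Theorem 5.1)
$$N(t)\asymp\min\Big\{n,\ \big(\beta/\log t\big)^{m/2}\Big\}.$$

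This gives the conjectured exponent, together with its dependence on depth. Section 6 lists what remains open.

| Dynamics | Context length | Clustering holds for | Clustering depth $T_0$ | Count is sharp for |
|---|---|---|---|---|
| perturbed at scale $(n\beta)^{-A}$ | $n\le e^{c\beta}$ | every input | $(n\beta)^{O(1)}$ | $\log t\ge\log(n\beta)\log^2\beta$ |
| exact | $n\le\beta^{m/2-\theta}$ | i.i.d. inputs | $e^{O(\log^2\beta)}$ | all $t\ge T_0$ |

*Table 1: The two regimes. In both, $T_0\le t\le e^{c\beta}$.*

**Related work.** For full attention, Geshkovski, Koubbi, Polyanskiy and Rigollet [13] prove meta-stability of configurations that are already separated into groups. Bruno, Pasqualotto and Agazzi describe the first instability of the uniform state [7]. They also identify successive phases of alignment with an eigenspace, cluster formation and pairwise merging [8], analyzing each phase from its own assumed initial state. Rates for the alignment phase are given in [5]. A static proxy for the number of clusters, the number of modes of a kernel density estimator, is computed in [15].

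For causal attention, Nguyen et al. [19] and Yi [23] study the conjectures of [18] on the final configuration, and Duerinckx, Geshkovski and Rossi [9] derive a mean-field limit and its correlations. To our knowledge, none of these works proves that the meta-stable clusters of causal attention form, or counts them.

Random layers are known to cause synchronization [10, 1]. Our perturbation is far smaller and only breaks ties, in the spirit of smoothed analysis [22, 6]. Using positive divergence to show that bad initial conditions are rare is a classical idea; see [20]. The merging rule we obtain resembles the elimination of growing prioritized disks in computational geometry [11, 2].

## 2 Causal attention

Tokens $x_1,\dots,x_n\in\mathbb S^{d-1}$ evolve by
$$
\dot x_k=\mathbf P_{x_k}\Big(V\sum_{j\le k}a_{kj}x_j\Big),\qquad
a_{kj}=\frac{G(x_k,x_j)}{\sum_{i\le k}G(x_k,x_i)},\qquad G(x,x')=e^{-\beta|x-x'|^2/2},
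\tag{CSA}
$$
where $\mathbf P_x=I-xx^\top$. This is the model of [18] with $Q^\top K=I_d$, the choice made there in the study of meta-stability.

We assume throughout that $V$ has a real eigenvalue $\lambda_{\max}>0$ of multiplicity $d_1=m+1\ge2$, with Jordan blocks of size one, and that all its other eigenvalues have smaller real part. Rescaling time, we take $\lambda_{\max}=1$. The case $V=I_d$ is included. Unless stated otherwise, constants $c,C>0$ depend only on $V$, and $\beta$ is sufficiently large.

**Perturbed layers.** Given $\kappa\ge1$, set
$$\Lambda=\log(n\beta\kappa),\qquad \Delta=e^{B\Lambda},$$
where $B$ is a large constant depending on $V$. The *perturbed dynamics* follows (CSA), except that at the times $\Delta,2\Delta,\dots,2n\Delta$ the tokens make random jumps with the following properties.

- **(P1)** Each token moves by at most $1/(n\beta)$.
- **(P2)** Suppose that before the jump token $k$ is at distance at least $\beta^{-1/2}$ from all earlier tokens. Then, given the past and the new positions of tokens $1,\dots,k-1$, its new position has density at most $\kappa$.

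After time $2n\Delta$ the dynamics is exactly (CSA).

Independent uniform displacements of size $\sigma\le c/(n\beta)$ satisfy these conditions with $\kappa=C\sigma^{-d}$. So does a ReLU MLP with small random output weights, followed by normalization:
$$x\mapsto x+\sigma\sum_\nu\big(8\beta\langle c_\nu,x\rangle+1-8\beta\big)_+\,\xi_\nu .$$
Here $(c_\nu)$ is a maximal $\frac14\beta^{-1/2}$-separated subset of the sphere, and the $\xi_\nu$ are uniform in the unit ball and independent across neurons and layers. Indeed, boundedly many neurons are active at any point. For a token as in (P2), the nearest neuron has activation at least $3/4$ and vanishes on all earlier tokens. In both examples, $\sigma=(n\beta)^{-A}$ with fixed $A>1$ gives $\Lambda=O(\log(n\beta))$.

## 3 Dimension reduction

Let $L=\ker(V-I)$, let $W$ be the complementary invariant subspace, and let $\pi$ be the projection onto $L$ along $W$. By Lyapunov's theorem there are $\gamma\in(0,1]$ and an inner product on $W$, with norm $\|\cdot\|\ge|\cdot|$, in which the quadratic form of $V$ is at most $(1-\gamma)\|\cdot\|^2$. For $x\notin W$ define
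$$y=\frac{\pi x}{|\pi x|}\in\mathbb S_L:=\mathbb S^{d-1}\cap L,\qquad \omega=\frac{x-\pi x}{|\pi x|}\in W,\qquad \zeta=\|\omega\|,$$
and put $\zeta=\infty$ on $W$. We call $\{\zeta\le1/2\}$ the *tube*. On it, $(y,\omega)$ are smooth bi-Lipschitz coordinates. Since $\pi V=\pi$,
$$
\dot y_k=\sum_{j<k}w_{kj}\,\mathbf P_{y_k}y_j,\qquad w_{kj}=a_{kj}\frac{|\pi x_j|}{|\pi x_k|}. \tag{1}
$$
Thus the projected tokens attract each other, whatever $V$ does on $W$.

**Lemma 1.** *Let $\log(n\beta)\le\Lambda\le c\beta$ and $\varepsilon=\sqrt{2\Lambda/\beta}$. Solutions of (CSA) have the following properties.*

1. *If $\zeta_k(0)\le c/\varepsilon$, then $\zeta_k(t)\le\max\{\frac14,e^{-\gamma t/2}\zeta_k(0)\}$ and $|\dot y_k|\le C\varepsilon(1+\zeta_k)$. In particular, no token leaves the tube.*
2. *The bound on $\zeta_k$ also holds if $\zeta_k(0)\le e^{5\Lambda}$ and all earlier tokens start in the tube.*
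3. *If tokens $1,\dots,k$ start in the tube, then $\zeta_k(t)\le e^{-10\beta}$ for $t\ge e^{2\Lambda}$.*

The proof is in Appendix A.

## 4 Meta-stable clustering

We say that the tokens are *clustered* at depth $t$ if they can be partitioned so that:

- each token is within $1/\beta$ of $L$ and of the first token of its part, called the *center*;
- distinct centers are at distance at least $\sqrt{\log t/\beta}$.

For $t\ge e$ such a partition is unique, and $N(t)$ denotes its number of parts. A cluster is much smaller than the interaction range $\beta^{-1/2}$, and no token is left out.

A trajectory is *meta-stable on $[T_0,T]$* if there are fewer than $n$ disjoint closed intervals in $(T_0,T)$, called *mergers*, with the following properties.

- **(M1)** Outside the mergers the tokens are clustered, and distinct centers are at distance at least $(\sqrt{2\log t}-C\sqrt\Lambda)/\sqrt\beta$.
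- **(M2)** The partition changes only during mergers. A merger starting at time $s$ lasts at most $s/(n\beta)$. It unites exactly two clusters, whose centers at time $s$ are at distance $(\sqrt{2\log s}+O(\sqrt\Lambda))/\sqrt\beta$.
- **(M3)** Each center stays within $C\sqrt{\Lambda/\beta}$ of its position at $T_0$, until the start of the merger, if any, in which an earlier center absorbs it.

From now on $T=e^{c_0\beta}$, where $c_0>0$ is a small constant depending on $V$.

**Theorem 4.1 (Every input, perturbed layers).** *Let $T_0=(2n+1)\Delta$ and fix $t_*$ with $T_0\le t_*\le T$. For every initial configuration, with probability at least $1-e^{-\Lambda}$, the perturbed dynamics is meta-stable on $[T_0,T]$ and $t_*$ lies in no merger.*

**Theorem 4.2 (Exact dynamics).** *Fix $\theta>0$ and a law $\mu$ on $\mathbb S^{d-1}$ with bounded density. Let $n\le\beta^{m/2-\theta}$ tokens be drawn independently from $\mu$. There are $\Lambda\asymp\log^2\beta$ and $T_0=e^{O(\log^2\beta)}$ such that, for each $t_*\in[T_0,T]$, the solution of (CSA) is meta-stable on $[T_0,T]$ and $t_*$ lies in no merger, with probability tending to one as $\beta\to\infty$. Here constants may also depend on $\theta$ and $\mu$.*

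The proofs are in Appendices B and C. They rest on two observations.

The first is that a token far from its predecessors sits in the tail of the Gaussian kernel, where the vector field has positive divergence. The token cannot travel without expanding volume. By causality its vector field does not depend on its own initial position, so its flow map is a diffeomorphism, whose Jacobian has mean one. It is therefore unlikely to be caught in mid-flight at any time chosen by its predecessors (Lemma 4). This excludes long stays on saddles and simultaneous collisions.

The second is that this estimate has the sharp exponent. A straight fall onto a single cluster uses up all the expansion that it allows. A moving token is therefore forced to have a single target, and it passes no other cluster on the way (Proposition 7). Hence mergers create no new clusters, and a clustered prefix stays clustered. Theorem 4.1 follows by adding tokens to the prefix one at a time.

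**Remark 1.** Theorem 4.1 is false without the perturbation. Choose $x_k$ successively to minimize $\sum_{j<k}G(\cdot,x_j)$ on $\mathbb S_L$. The result is an equilibrium of (CSA). Each minimum is at most the average, which is at most $Cn\beta^{-m/2}$. So for $n=\lfloor c\beta^{m/2}\rfloor$ all tokens remain $\beta^{-1/2}$-separated forever. They are too many to be $\sqrt{\log t/\beta}$-separated once $t$ exceeds a constant.

## 5 Number of clusters

**Theorem 5.1 (Effective dimension).** *Let the tokens be i.i.d. from a fixed law $\mu$ with bounded density, in the setting of Theorem 4.1 or Theorem 4.2. Fix $t\in[T_0,T]$ and put*
$$\nu=\min\Big\{n,\ \Big(\frac{\beta}{\log t+\Lambda\log^2\beta}\Big)^{m/2}\Big\}.$$
*With probability tending to one as $\nu\to\infty$, the tokens are clustered at depth $t$ and*
$$c\,\nu\le N(t)\le C\min\big\{n,\ (\beta/\log t)^{m/2}\big\}.$$
*The constants depend only on $V$, $\mu$ and, in the second setting, $\theta$.*

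The two bounds have the same order when $\log t\ge\Lambda\log^2\beta$. In the setting of Theorem 4.2 they have the same order for all $t$, because $\nu=n$ at smaller depths.

For example, let $n\ge\beta^{m/2}$ and $1/\sigma$ be polynomial in $\beta$. Then at a depth polynomial in $\beta$ there are $\beta^{(d_1-1)/2}$ clusters, up to a power of $\log\beta$. The exponent depends neither on $d$ nor on $n$.

The lower bound, proved in Appendix C.4, also confirms the mechanism proposed in [18]. The centers that it exhibits are strong Rényi centers of the projected input $(y_k(0))_k$. Whenever the two bounds match, such tokens therefore account for a positive fraction of all clusters.

## 6 Limitations

For contexts longer than $\beta^{m/2-\theta}$ we prove the conjecture only for the perturbed dynamics. We expect that random inputs need no perturbation. The difficulty is that a token which has spent a long time near others has forgotten its initial position, and we cannot exclude that it is later released onto a saddle.

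The constants in Theorem 5.1 do not match, and at polynomial depth the two bounds differ by a power of $\log\beta$. We do not estimate the mass of an individual cluster, and the exponent $B$ is not optimized. Finally, we assume $Q^\top K=I_d$, and MLP layers of order one are not covered.

## Appendix A. Dimension reduction

**Proof of Lemma 1.** Let $\bar x_k=\sum_{j\le k}a_{kj}x_j$ and $Z_k=\sum_{j\le k}G(x_k,x_j)\ge1$. The entropy bound gives
$$
\frac\beta2\sum_{j\le k}a_{kj}|x_j-x_k|^2=-\sum_{j\le k}a_{kj}\log(a_{kj}Z_k)\le\log n. \tag{2}
$$
Hence $e_k=\bar x_k-x_k$ satisfies $|e_k|\le\varepsilon$.

The velocity $\dot x_k$ equals $Vx_k+Ve_k$ plus a multiple of $x_k$, and this multiple affects neither $y_k$ nor $\omega_k$. Since $1/|\pi x|=|y+\omega|\le1+\zeta$, we get
$$|\dot y_k|\le C|e_k|(1+\zeta_k),\qquad \dot\zeta_k\le-\gamma\zeta_k+C|e_k|(1+\zeta_k)^2 .$$
The last expression is at most $-\gamma\zeta_k/2$ when $\frac14\le\zeta_k\le c/\varepsilon$. This proves part 1.

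The set $\{\zeta\ge1\}$ is at positive distance from the tube. So in part 2 we have $|e_k|\le2ne^{-c\beta}$ whenever $\zeta_k\ge1$, and the same inequality holds for $1\le\zeta_k\le e^{5\Lambda}$.

For part 3, differentiation gives
$$
\dot\omega_k=a_{kk}(V-I)\omega_k+\sum_{j<k}w_{kj}\big(V\omega_j-\langle y_k,y_j\rangle\omega_k\big). \tag{3}
$$
In the tube $w_{kj}\le3a_{kj}$, and
$$a_{kk}+\sum_{j<k}w_{kj}\langle y_k,y_j\rangle=\frac{\langle y_k,\pi\bar x_k\rangle}{|\pi x_k|}=1+O(\varepsilon).$$
Therefore $\dot\zeta_k\le-\frac\gamma2\zeta_k+C\max_{j<k}\zeta_j$. By induction $\zeta_k(t)\le C^ke^{-\gamma t/4}$, which is at most $e^{-10\beta}$ for $t\ge e^{2\Lambda}\ge n^2\beta^2$. ∎

## Appendix B. One merger at a time

### B.1 Conventions

In the rest of the paper, distances between tokens are measured between their projections, in the scale
$$D(y,y')=\sqrt\beta\,|y-y'|,\qquad\text{so that } G=e^{-D^2/2}.$$
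Let $\Lambda\ge\log(n\beta\kappa)$ and $\alpha=10^{-3}$, and define
$$r^2=B_1\Lambda,\quad b=\lceil B_2\Lambda\rceil,\quad \rho=2b/r,\quad t_c=e^{6r^2},\quad \delta(t)=\sqrt{2\log t},\quad\delta_0=\delta(\sqrt\Delta)=\sqrt{B\Lambda}.$$
We choose $B_1$, then $B_2$, then $B$ sufficiently large, so that
$$\Lambda\ll r^2\ll b\ll\rho^2\ll\delta_0^2 .$$
In this appendix $c$ and $C$ do not depend on these three constants. We assume $\Delta\le T=e^{c_0\beta}$, with $c_0\le\alpha^2/10$ small. Any fixed power of $n\beta\kappa$ is $e^{O(\Lambda)}$.

Throughout this appendix, at most $n$ tokens follow (CSA) on $[0,T]$ and start in the tube. By Lemma 1,
$$
w_{kj}\le3e^{-cD(y_k,y_j)^2}\ \text{ for all }t,\qquad
w_{kj}=\big(1+O(e^{-9\beta})\big)\frac{G(y_k,y_j)}{\sum_{i\le k}G(y_k,y_i)}\ \text{ for }t\ge e^{2\Lambda}. \tag{4}
$$

The *radius* of a set of tokens is the largest distance from a member to the first member. For each token put
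$$D_k(t)=\min_{j<k}D(y_k,y_j),\qquad\tau_k=\inf\{t:D_k(t)\le r\},\qquad A_k(t)=\beta\int_0^t\sum_{j<k}G(y_k,y_j)\,|\mathbf P_{y_k}y_j|^2\,ds .$$
Token $k$ is *free* at time $t$ if $t<\tau_k$, and $A_k$ is its *action*. We often use the identity
$$
\beta|\mathbf P_yy'|^2=D(y,y')^2\big(1-|y-y'|^2/4\big). \tag{5}
$$

### B.2 Deterministic estimates

The first lemma is a quantitative form of the cone-collapse argument of [14].

**Lemma 2.** *Let $\mathcal C$ be a set of tokens with radius $R(t)$.*

*(a) Suppose $R(s)\le2r$ and $\mathcal C$ stays at distance at least $\delta_0/4$ from the other tokens on $[s,s']$. Then $R\le R(s)+1$ on $[s,s']$, and $R\le\beta^{-2}$ on $[s+t_c,s']$.*

*(b) Suppose $s\ge e^{2\Lambda}$, $R(s)\le\beta^{-2}$, and $\mathcal C$ stays at distance at least $r/2$ from the other tokens on $[s,s']$. Then $R\le\beta^{-2}$ on $[s,s']$.*

*Proof.* Let $i$ be the first member of $\mathcal C$ and $k$ a member farthest from it. While $R\le\sqrt\beta$, every $j\in\mathcal C$ has $\langle y_j,y_i\rangle\ge\langle y_k,y_i\rangle\ge0$. Hence $\langle\mathbf P_{y_k}y_j,y_i\rangle\ge0$, and for $j=i$ this quantity is at least $|y_k-y_i|^2/2$. By (1), the upper right derivative of $R$ satisfies
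$$\dot R\le-\tfrac12w_{ki}R+2\sqrt\beta\,\eta,$$
where $\eta$ bounds the total weight that a member gives to tokens outside $\mathcal C$. For $t\ge e^{2\Lambda}$ we have $w_{ki}\ge e^{-R^2/2}/(2n)$.

In (a), $\eta\le3ne^{-c\delta_0^2/16}$, so $R$ grows by less than $1/2$ before time $e^{2\Lambda}$. Afterwards $\dot R\le-e^{-5r^2}(R-\beta^{-2}/2)$ while $R\le3r$. Both claims follow. In (b), $\eta\le2ne^{-r^2/8}$, so $\dot R<0$ when $R=\beta^{-2}$. ∎

**Lemma 3.** *(a) Over any time interval on which token $k$ is free, the length of its path is at most $(1+\alpha)\int dA_k/D_k+1/\beta$. In particular, a free token with $A_k\le b$ has traveled at most $\rho$.*

*(b) At a time $t\ge\sqrt\Delta$, two free tokens with actions at most $b$ are at distance at least $\delta(t)-3\rho\ge(1-\alpha)\delta(t)$.*

*Proof.* (a) By (4), times before $e^{2\Lambda}$ contribute at most $1/(2\beta)$. The terms of (1) with $|y_j-y_k|>\alpha$ contribute at most $2n\sqrt\beta\,Te^{-\alpha^2\beta/2}\le1/(2\beta)$. For the other terms, $w_{kj}\le(1+\alpha/3)G(y_k,y_j)$, and (5) gives $\sqrt\beta|\mathbf P_{y_k}y_j|\ge(1-\alpha/3)D_k$.

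(b) Suppose the distance at time $t$ is $D\le\delta(t)$. By (a), it was between $r$ and $D+2\rho$ throughout $[0,t]$. The action of the later token then gives $b\ge te^{-(D+2\rho)^2/2}$, which implies the claim. ∎

### B.3 Volume expansion

Now let the initial positions be random. Set $\tau_k=0$ if one of the tokens $1,\dots,k$ starts outside the tube. We make the following assumption.

**(D)** For each $k$ there is a $\sigma$-field $\mathcal G_k$ that determines $x_1(0),\dots,x_{k-1}(0)$, and given which the law of $x_k(0)$, restricted to the event $\tau_k>0$, has density at most $\kappa$.

Write $E_k(t)=e^{\min\{A_k(t),b\}}\mathbf 1_{t<\tau_k}$.

**Lemma 4.** *Under (D), $\mathbb E[E_k(t)\mid\mathcal G_k]\le e^{2\Lambda}$ for every $\mathcal G_k$-measurable $t\in[0,T]$.*

*Proof.* Condition on $\mathcal G_k$. This fixes $t$ and the trajectories of the earlier tokens. Let $g=\sum_{j<k}G(x,x_j)$, where $x$ is the point with coordinates $(y,\omega)$. By (1) and (3), token $k$ solves
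$$\dot y=F_1,\qquad\dot\omega=(V-I)\omega+F_2,$$
where $F_1$, $F_2$, $g$ and their first derivatives in $(y,\omega)$ are bounded by $C\beta g$. While the token is free, $g<e^{-20\Lambda}$.

Multiply $F_1$ and $F_2$ by $\psi(e^{20\Lambda}g)$, where $\psi$ is a smooth cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. This does not change free trajectories. The modified fields have $C^1$ norm at most $\eta=e^{-18\Lambda}$, and their flow preserves the tube.

*The flow induces diffeomorphisms of $\mathbb S_L$.* We use the standard cone argument [12]. A tangent vector $(\xi,\xi')$ transported by the flow satisfies
$$\big|\tfrac{d}{dt}|\xi|\big|\le\eta(|\xi|+\|\xi'\|),\qquad\tfrac d{dt}\|\xi'\|\le-\gamma\|\xi'\|+\eta(|\xi|+\|\xi'\|).$$
So the cone $\|\xi'\|\le|\xi|/\beta$ is invariant. For fixed $\omega(0)$, the map $y(0)\mapsto y(t)$ is therefore a local diffeomorphism of $\mathbb S_L$. It is a covering map homotopic to the identity, hence a diffeomorphism. Its Jacobian $J$ has mean one over $\mathbb S_L$.

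*The Jacobian dominates the action.* Along a free trajectory, the cone condition gives
$$\tfrac d{dt}\log J=\operatorname{div}_yF_1+O(g).$$
Times before $e^{2\Lambda}$ change $\log J$ and $A_k$ by at most $1$. At later times, Lemma 1 lets us set $\omega$ and all $\omega_j$ to zero, with an error of at most $e^{-5\beta}$. Then $F_1=\beta^{-1}\nabla\log(1+g)$, and
$$\operatorname{div}F_1=\frac1{1+g}\sum_{j<k}G(y,y_j)\big(\beta|\mathbf P_yy_j|^2-m\langle y,y_j\rangle\big)-\beta|F_1|^2\ \ge\ \dot A_k-Cg .$$
Splitting the sum defining $g$ by the sign of $\langle y,y_j\rangle$ and using (5), we find $g\le2\dot A_k/r^2+ne^{-\beta}$. Hence $\log J\ge(1-C/r^2)A_k-C$, and so $E_k(t)\le e^{C+Cb/r^2}J$.

Integrate over $y(0)$ and $\omega(0)$ against a density bounded by $C\kappa$. Since $b/r^2$ is bounded independently of $\beta$, the result is at most $e^{2\Lambda}$. ∎

Fix a deterministic set $\mathcal U\subset[0,T]$ of at most $\beta$ times. Let $s_j(i)$ be the first time at which token $j$ is free with $A_j=i$, if there is such a time. The *test times* of token $k$ are those of the following that lie in $[0,T]$:

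- the elements of $\mathcal U$;
- the times $s_j(i)$ with $j<k$ and $i\in\{1,\dots,b\}$;
- all of these shifted by $-2t_c$.

A trajectory is *regular* if, for every $k$ and every test time $u$ of $k$,

- **(R1)** if $k$ is free at time $u$, then $A_k(u)<r^2$;
- **(R2)** $\int_u^{u+h}E_k\,dt\le2he^{10\Lambda}$ whenever $1\le h\le T-u$.

**Lemma 5.** *Under (D), the trajectory is regular with probability at least $1-e^{-4\Lambda}$.*

*Proof.* Token $k$ has at most $e^{2\Lambda}$ test times, and by causality they are $\mathcal G_k$-measurable. For each of them consider $E_k(u)$, together with the at most $\beta$ averages $h^{-1}\int_u^{\min\{u+h,T\}}E_k\,dt$, where $h\le2T$ is a power of two. By Lemma 4 and Markov's inequality, each exceeds $e^{10\Lambda}$ with probability at most $e^{-8\Lambda}$. A union bound finishes the proof. ∎

### B.4 Clustered configurations stay clustered

A set $\mathcal S$ of tokens is *calm* at time $t$ if it is partitioned into clusters of radius at most $\beta^{-2}$ whose centers are free and have action at most $b$. The centers are then exactly the free tokens of $\mathcal S$.

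**Lemma 6.** *Suppose that at time $0$ the set $\mathcal S$ is partitioned into sets of radius at most $2r$, whose first members are at mutual distance at least $1.2\,\delta_0$. Suppose the other tokens stay at distance at least $2\delta_0$ from $\mathcal S$ until time $2\sqrt\Delta$. Then, until that time, the first members move by at most $1$ and the radii grow by at most $1$. Moreover $\mathcal S$ is calm on $[\sqrt\Delta,2\sqrt\Delta]$.*

*Proof.* As long as distinct sets are $1.1\,\delta_0$ apart, Lemma 2(a) applies. Also, each first member has action at most $2\sqrt\Delta\,n\beta e^{-1.21\delta_0^2/2}\le1$, so it moves by at most $1$ by Lemma 3(a). The sets are therefore more than $1.15\,\delta_0$ apart, and the condition persists. Finally, $t_c\le\sqrt\Delta$. ∎

**Proposition 7.** *Consider a regular trajectory and times $s_0<s_1$ in $\mathcal U$ with $s_0\ge\sqrt\Delta$. Suppose that $\mathcal S$ is calm at $s_0$, and that on $[s_0,s_1]$ it stays at distance at least $10\,\delta(s_1)$ from the other tokens, if there are any.*

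*Then $\mathcal S$ is calm on $[s_0,s_1]$, except in the interiors of fewer than $n$ disjoint closed intervals. These intervals contain no element of $\mathcal U$, and the partition is constant between them. Each such interval $[s,s']$ satisfies $s'-s\le e^{-\Lambda}s$ and unites two clusters whose centers at time $s$ are at distance at most $\delta(s)$.*

*Proof.* We construct the intervals, again called mergers, one after another. We also prove the following by induction.

> $(*)$ During a merger starting at $s$, each token $j\in\mathcal S$ that is free at its end keeps $D_j\ge\delta(s)/3$, and its action grows by at most $1/(2n)$.

Start from $s_0$ or from the end of the last merger. While all centers have action less than $b$, Lemmas 3(b) and 2(b) keep $\mathcal S$ calm with the same partition. Let $s\le s_1$ be the first time at which a center $k$ has $A_k=b$. If there is none, we are done.

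Write $\delta=\delta(s)$. Below, "center" means a center of $\mathcal S$ at time $s$, unless another time is specified.

**Step 1: lower bounds on distances.** Let $u\ge s_0$ be the last test time of $k$ not exceeding $s$. Put $h=s-u$ and $H=\sqrt{2\log h}\le\delta$. By (R1), $A_k(u)<r^2$. Since $\dot A_k\le1$ while $k$ is free, $h\ge1$.

By (R2), the time spent in $[u,s]$ with $A_k\ge r^2$ is at most $2he^{10\Lambda-r^2}<h/2$. Hence
$$A_k(u+h/2)\le r^2 .$$

Every center $j\ne k$ satisfies $A_j(s)-A_j(u)\le r^2$. For $j>k$ this follows from (R1), because $s=s_k(b)$ is a test time of $j$. For $j<k$ it holds because, by the choice of $u$, $A_j$ reaches no new integer level in $(u,s]$.

Let $I=[u+h/4,s]\subset[s/4,s]$. On $I$ every center $j$ has $D_j\ge(1-2\alpha)\delta$ at calm times, by Lemma 3(b), and $D_j\ge\delta/4$ during earlier mergers, by $(*)$. By Lemma 3(a), a center moves by at most $5r^2/\delta$ over any subinterval of $I$ on which its action grows by at most $r^2$.

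Define
$$p=y_k(u+h/2),\qquad p'=y_k(s),\qquad q_j=y_j(s)\quad\text{for centers }j\ne k .$$
Suppose two of the points $p,(q_j)$ are at distance $D\le\delta$. The corresponding tokens are within $D+10r^2/\delta$ of each other throughout $[u+h/4,u+h/2]$. The action of the later one then gives
$$r^2\ge\tfrac h4\exp\big(-\tfrac12(D+10r^2/\delta)^2\big).$$
Consequently, for distinct centers $j,j'\ne k$,
$$
D(p,q_j)^2\ge H^2-Cr^2,\qquad D(q_j,q_{j'})^2\ge H^2-Cr^2. \tag{6}
$$

Earlier mergers contribute at most $1/2$ to $A_k$ in total. So Lemma 3(a) also gives
$$
D(p,p')\le(1+4\alpha)\,b/\delta. \tag{7}
$$

**Step 2: token $k$ has exactly one target.** By (R2), the action $A_k$ passes from $b-1$ to $b$ in time at most $2he^{10\Lambda-b+1}$. At least half of this increase occurs at calm times. Since $\dot A_k\le n\beta e^{-D_k^2/2}$, at one of these calm times
$$D_k^2\le H^2-2b+24\Lambda .$$

The earlier token realizing $D_k$ belongs to $\mathcal S$. Let $i<k$ be the center of its cluster at that time. Token $i$ is still a center at time $s$, because $s_i(b)\notin(u,s]$. Both $i$ and $k$ move by at most $5r^2/\delta$ in the remaining time. With $q=q_i$ we obtain
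$$
D(p',q)^2\le H^2-2b+Cr^2. \tag{8}
$$
Together with Lemma 3(b), this shows $H\ge(1-\alpha)\delta$.

Call a center $j\ne k$ *near* if $D(p',q_j)^2\le H^2-2(1-\alpha)b$. By (8), $i$ is near. For any near $j$, (6) gives
$$2\beta\langle p'-p,\,q_j-p\rangle=D(p,q_j)^2+D(p,p')^2-D(p',q_j)^2\ge2(1-2\alpha)b .$$
Put $e=(p'-p)/|p'-p|$ and $v_j=\sqrt\beta\,(q_j-p)$. By (7), $\langle e,v_j\rangle\ge(1-6\alpha)\delta$ and $|v_j|\le(1+\alpha)\delta$. Hence
$$|v_j-\delta e|^2\le15\alpha\delta^2 .$$

Two near centers would thus be within $\delta/4$ of each other, contrary to Lemma 3(b). So $i$ is the only near center. With (8), this gives
$$
D(p',q_j)^2-D(p',q)^2\ge\alpha b\qquad\text{for all centers }j\ne i,k. \tag{9}
$$

**Step 3: the fall.** For $t\ge s$ put
$$X=D(y_k,q),\qquad\varphi_j=D(y_k,q_j)^2-X^2=2\beta\langle y_k,q-q_j\rangle .$$
Let $[s,s'']$ be the maximal subinterval of $[s,\min\{\tau_k,s_1\}]$ on which the following conditions hold.

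- (i) All clusters have radius at most $1/\beta$.
- (ii) Each center $j\ne k$ is within $2/\beta$ of $q_j$.
- (iii) $\varphi_j\ge\alpha b/2$ for all centers $j\ne i,k$.

We show that all three hold there with strict inequality.

By (iii), $D(y_k,q_j)\ge D(q,q_j)/2$ for $j\ne i,k$. So distinct clusters are at least $\delta/3$ apart, except those of $i$ and $k$, which are at least $r/2$ apart. Lemma 2(b) improves (i) to $\beta^{-2}$.

Let $f$ be the total weight that $k$ gives to the cluster of $i$. By (4), (i) and (ii), $f\ge e^{-X^2/2}/4$. As long as $X\le\delta$, the other earlier tokens, inside or outside $\mathcal S$, have total weight at most $2ne^{-X^2/2-\alpha b/4}\le\beta^{-2}f$. Therefore
$$\dot y_k=f\,(\mathbf P_{y_k}q+\xi),\qquad\sqrt\beta\,|\xi|\le4/\beta .$$
By (5) and $X\ge r-1$, we get $\dot X\le-fX/4\le-e^{-X^2/2}$. In particular $X$ stays below $\delta$, and $\frac d{dt}e^{X^2/2}\le-1$. With (8), this yields
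$$
s''-s\le he^{-b+Cr^2},\qquad\int_s^{s''}e^{-X^2/2}\,dt\le\delta. \tag{10}
$$

Next,
$$\dot\varphi_j=f\,\big(D(q,q_j)^2-\langle y_k,q\rangle\varphi_j+O(1)\big).$$
This is positive when $0\le\varphi_j\le\alpha b$, because $b\ll\delta^2$. By (9), condition (iii) improves to $\varphi_j\ge\alpha b$.

Finally, consider the action of a center $j\ne k$. The cluster of $k$ contributes to it only if $j>k$, and in that case $j\ne i$. By (iii) and (10), this contribution is at most $2n\beta\delta e^{-\alpha b/4}$. By (6) and (10), all other tokens contribute at most
$$2n\beta\cdot h^{-1}e^{Cr^2}\cdot he^{-b+Cr^2}.$$
So $A_j$ grows by less than $1/(n\beta)$, and Lemma 3(a) makes (ii) strict.

It follows that $s''=\min\{\tau_k,s_1\}$. By (R1) at the test time $s_1$, we have $s''=\tau_k$.

**Step 4: absorption.** Put $s'=\tau_k+t_c$. We claim that $[s,s']$ contains no element of $\mathcal U$ and no time $s_j(b)$ with $j<k$.

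Since $H\ge(1-\alpha)\delta$, the interval $[s-2t_c,s]$ lies in $I$. There $D_k\ge\delta/4$, so $A_k(s-2t_c)\ge b-1$. By (R1), no test time of $k$ lies in $[s-2t_c,\tau_k)$. If $v\in[s,s']$, then $v$ or $v-2t_c$ lies in that interval. This proves the claim, and in particular $s'<s_1$.

At time $\tau_k$ the union of the clusters of $i$ and $k$ has first member $i$ and radius at most $r+1$. Treat it as one cluster. As long as distinct clusters are $\delta/3$ apart on $[\tau_k,s']$, Lemma 2 applies to all of them. Also, the action of each remaining center grows by at most $t_cn\beta e^{-\delta^2/18}\le1/(n\beta)$, so it moves by at most $2/\beta$. The clusters therefore remain $0.9\,\delta$ apart, and the condition persists.

At time $s'$ all radii are at most $\beta^{-2}$. Centers $j>k$ have action at most $r^2+1$, and centers $j<k$ have action less than $b$ by the claim. So $\mathcal S$ is calm at $s'$, with one cluster fewer, and $(*)$ holds. The bound $s'-s\le e^{-\Lambda}s$ follows from (10). The bound on the distance between the two centers follows from (8). ∎

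## Appendix C. Meta-stable clustering

Constants may now depend on $B_1,B_2,B$, and on $\mu$ and $\theta$ where these occur.

### C.1 Proof of Theorem 4.1

We first record a tail bound. If $x$ has density at most $\kappa$ on the sphere, then for $E\subset\mathbb S_L$ and $s\ge0$,
$$
\mathbb P(y\in E,\ \zeta\ge s)\le C\kappa\,|E|\,(1+s)^{-(m+1)}. \tag{11}
$$
To see this, write a uniform point as $\xi/|\xi|$, with $\xi$ uniform in the unit ball. Then $\pi\xi$ has bounded density on $L$, and $\zeta\ge s$ forces $|\pi\xi|\le C/(1+s)$.

**The first $n$ perturbations.** Suppose that just before time $k\Delta$ the tokens $1,\dots,k-1$ have $\zeta\le1/4$. By (P1) and Lemma 1, they remain in the tube and again have $\zeta\le1/4$ before each later jump.

If token $k$ is within $\beta^{-1/2}$ of one of them, then $\zeta_k\le1$ after the jump. Otherwise (P2) and (11) give $\zeta_k\le e^{5\Lambda}$, except with probability $e^{-3\Lambda}$. By part 2 of Lemma 1, $\zeta_k\le1/4$ before the next jump. By induction, except with probability $ne^{-3\Lambda}$, all tokens stay in the tube from time $(n+1)\Delta$ on.

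**The last $n$ perturbations.** For $\ell=1,\dots,n$ we use the following induction hypothesis. Just before time $(n+\ell)\Delta$, tokens $1,\dots,\ell-1$ form clusters of radius at most $\beta^{-2}$, with centers at least $1.3\,\delta_0$ apart. It is vacuous for $\ell=1$.

Restart the clock at this jump, and let tokens $1,\dots,\ell$ follow (CSA) from then on. This agrees with the perturbed dynamics until the next jump, if there is one.

Condition (D) follows from (P2), because a token that was within $\beta^{-1/2}$ of a predecessor has $\tau_k=0$. Take $\mathcal U=\{\sqrt\Delta,2\sqrt\Delta,\Delta\}$, adding $t_*-2n\Delta$ and $T-2n\Delta$ when $\ell=n$. By Lemma 5 we may assume that the trajectory is regular.

Lemma 6 applies to the autonomous system of the first $\ell-1$ tokens, whose clusters have initial radius at most $1$. There are two cases for token $\ell$.

- If $\tau_\ell>\sqrt\Delta$, then by (R1) the tokens $1,\dots,\ell$ are calm at $\sqrt\Delta$, with $\{\ell\}$ as a new cluster.
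- Otherwise, at time $\tau_\ell$, token $\ell$ and one of the clusters form a set of radius at most $r+2$. By Lemma 2(a) this radius stays below $r+3$, so the set stays at distance at least $\delta_0$ from the other clusters. By the same lemma, tokens $1,\dots,\ell$ are calm at $2\sqrt\Delta$.

In either case Proposition 7 shows that these tokens are calm at $\Delta$. By Lemma 3(b) their centers are at least $(1-\alpha)\delta(\Delta)\ge1.3\,\delta_0$ apart. This advances the induction.

For $\ell=n$ no further jump occurs, and Proposition 7 applies until the original time $T$. At an original time $t\ge T_0$, the restarted clock shows a time between $t/(2n+1)$ and $t$. This changes $\delta(t)$ by at most $2\sqrt\Lambda$. Moreover $|x_k-y_k|\le Ce^{-10\beta}$ by Lemma 1.

Now (M1) follows from Lemma 3(b), (M2) from Proposition 7 and Lemma 3(b), and (M3) from Lemma 3(a). The total failure probability is at most $2ne^{-3\Lambda}\le e^{-\Lambda}$. ∎

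### C.2 Sparse configurations

The next lemma uses the usual device of merging nearby balls or boxes, as in [3, 16, 17].

**Lemma 8.** *Suppose tokens $1,\dots,k$ stay in the tube during a time interval of length at most $S$, where $S\ge n\beta$, and undergo at most $2n$ jumps satisfying (P1). Suppose that initially every ball of radius $R$ contains at most $M$ of them, where $CM\sqrt{\log S}\le R\le\sqrt\beta$. Then each of them stays within $R$ of its initial position. Moreover, they split into groups of at most $M$ tokens that stay $10\,\delta(S)$ apart.*

*Proof.* Choose $\rho_0=C'\sqrt{\log S}\ge10\,\delta(S)$ so that $3n\sqrt\beta\,Se^{-c\rho_0^2}\le1$, with $c$ as in (4). We may assume $R\ge4M\rho_0$.

Use geodesic distance multiplied by $\sqrt\beta$. Start with one ball of radius zero for each token. Whenever two balls are within $2\rho_0$ of each other, replace them by a ball containing both, with radius at most $\rho_0$ plus the sum of their radii. A ball built from $j$ tokens has radius at most $(j-1)\rho_0$.

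The first ball built from more than $M$ tokens would have radius less than $2M\rho_0\le R$, which is impossible. So we end with groups of at most $M$ tokens, lying in balls of radius at most $R/4$ that are more than $2\rho_0$ apart.

As in Lemma 2, forces within a group do not increase its maximal distance from the center of its ball. While the groups are $\rho_0$ apart, outside forces increase this distance by at most $1$, by (4). The jumps add at most $1$. So the groups do remain $\rho_0$ apart, and both conclusions follow. ∎

**Lemma 9.** *Let tokens $1,\dots,k$ be i.i.d. from $\mu$ and follow (CSA). Write $Z_j=1+\zeta_j(0)$, and let $R\ge C\sqrt\Lambda\log\beta$. For $p\in\mathbb S_L$ and $\lambda\ge1$,*
$$
\mathbb P\big(D(y_j(0),p)\le\lambda RZ_j\big)\le C(\lambda R/\sqrt\beta)^m. \tag{12}
$$
*There is a time $t_{\rm in}=C\log\beta$ at which all $k$ tokens have $\zeta\le1/4$, token $j$ has moved by at most $RZ_j$, and every ball of radius $R$ contains at most $M$ tokens, except with probability*
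$$Ck\varepsilon^{m+1}+C\beta^{m/2}\big(Ck(R/\sqrt\beta)^m\big)^M/M!\,.$$

*Proof.* For (12), split according to $2^i\le Z_j<2^{i+1}$. By (11), the $i$th term is at most $C2^{-i}(\lambda R/\sqrt\beta)^m$.

Again by (11), all $\zeta_j(0)\le c/\varepsilon$, except with probability $Ck\varepsilon^{m+1}$. Lemma 1 then gives $\zeta_j(t_{\rm in})\le1/4$, and a displacement of at most $C\sqrt\Lambda\,(\log\beta+\zeta_j(0))\le RZ_j$.

Take an $R$-net of $\mathbb S_L$ with at most $C\beta^{m/2}$ points. If a ball of radius $R$ contains more than $M$ tokens at time $t_{\rm in}$, then some net point $p$ satisfies $D(y_j(0),p)\le3RZ_j$ for $M$ indices $j$. Apply (12), independence and a union bound. ∎

### C.3 Proof of Theorem 4.2

**The input supplies the randomness.** Given the earlier tokens, token $k$ moves in the field $x\mapsto\mathbf P_xV\bar x_k(x)$. For a unit tangent vector $\xi$,
$$\partial_\xi\bar x_k=a_{kk}\xi+\beta\sum_{j<k}a_{kj}(x_j-\bar x_k)\langle x_j-x,\xi\rangle .$$
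By (2) this has norm at most $1+4\log n$. So the divergence of the field is $O(\log\beta)$. Hence $x_k(t_{\rm in})$ has conditional density at most $\kappa=e^{C\log^2\beta}$, given $x_1(0),\dots,x_{k-1}(0)$. If we restart the clock at $t_{\rm in}$, condition (D) holds.

**Choice of scales.** Put $\Lambda=\Lambda_1=\log(n\beta\kappa)$, $M=\lceil2m/\theta\rceil$ and $\Lambda_{i+1}=4B\Lambda_i$. For $i\le M^2$, let $r_i,\delta_{0,i},\Delta_i$ be the parameters of Appendix B.1 for $\Lambda_i$. The intervals $(r_i,2\delta_{0,i}]$ are disjoint.

Put $S=\Delta_{M^2}$ and $T_0=t_{\rm in}+S$. Let $\mathcal U$ consist of the times $\sqrt{\Delta_i}$, $S$, $t_*-t_{\rm in}$ and $T-t_{\rm in}$.

By Lemma 5, with probability tending to one the trajectory is regular for all these scales. Lemma 9, with $k=n$ and $R=C\sqrt\Lambda\log\beta$, also fails with probability tending to zero, since $Cn(R/\sqrt\beta)^m\le\beta^{-\theta/2}$. We work on the intersection of these events. Lemma 8 splits the tokens into groups of at most $M$ that stay $10\,\delta(S)$ apart until time $S$.

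**Each group becomes calm.** A group has fewer than $M^2$ pairwise distances. So for some $i\le M^2$, none of them lies in $(r_i,2\delta_{0,i}]$ at time $0$. Being within distance $r_i$ is then an equivalence relation on the group, and its classes satisfy the hypotheses of Lemma 6 at scale $\Lambda_i$. By that lemma and Proposition 7, the group is calm at time $S$ for the scale $\Lambda_i$.

Its centers are also free for the scale $\Lambda_1$, since $r_1\le r_i$. By (R1) at that scale, their actions are less than $r_1^2$. Thus the set of all tokens is calm at time $S$ for the scale $\Lambda_1$. Apply Proposition 7 on $[S,T-t_{\rm in}]$ and conclude as in Appendix C.1. ∎

### C.4 Proof of Theorem 5.1

Apply Theorem 4.1, conditionally on the input, or Theorem 4.2, with $t_*=t$. The projections of the centers form a $\frac12\sqrt{\log t/\beta}$-separated subset of the $m$-dimensional unit sphere $\mathbb S_L$. Comparing volumes gives the upper bound.

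For the lower bound put
$$R=C_*\big(\sqrt{\log t}+\sqrt\Lambda\log\beta\big),\qquad k_0=\lfloor\eta\nu\rfloor,$$
where $C_*$ is large and then $\eta$ is small. As $\nu\to\infty$ we have $\beta\to\infty$, $R/\sqrt\beta\to0$ and $k_0\varepsilon^{m+1}\to0$. Also $k_0(R/\sqrt\beta)^m\le(2C_*)^m\eta$.

Apply Lemma 9 to the first $k_0$ tokens, with $M=\lceil\log\beta\rceil$. Its failure probability tends to zero, because $M!$ outgrows every power of $\beta$. Since $\log T_0\le C\Lambda$, Lemma 8 applies on $[t_{\rm in},T_0]$. Hence
$$D\big(y_j(T_0),y_j(0)\big)\le2RZ_j\qquad(j\le k_0).$$

Call $k\le k_0$ *good* if
$$D\big(y_k(0),y_j(0)\big)>10RZ_kZ_j\qquad\text{for all }j<k .$$
A good token is a strong Rényi center of the projected input. At time $T_0$ it is at distance at least $6R$ from every earlier token, so it is the center of its cluster. If it were absorbed by time $t$, then by (M2) and (M3) some earlier center would have been within $\delta(t)+C\sqrt\Lambda\le R$ of it at time $T_0$. So every good token is still a center at time $t$.

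It remains to count the good tokens. By (12),
$$\mathbb P\big(k\text{ is not good}\mid x_1(0),\dots,x_{k-1}(0)\big)\le C(R/\sqrt\beta)^m\sum_{j<k}Z_j^m .$$
By (11), $\mathbb EZ_1^m<\infty$. The law of large numbers gives $\sum_{j\le k_0}Z_j^m\le Ck_0$ with probability tending to one. For small $\eta$, all these conditional probabilities are then at most $1/2$.

By Azuma's inequality [4], the number of tokens that are not good exceeds the sum of the conditional probabilities by more than $k_0/6$ with probability at most $e^{-k_0/72}$. Therefore $N(t)\ge k_0/3$ with probability tending to one. ∎
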